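# What Can a Network of Votes Achieve? Exact Structure of Compound Test-Time Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated calls to a predictor can be combined by one vote, or by weighted committees, hierarchies, and rounds of voting on a communication graph. We classify all such networks of plurality votes, for every budget and every number of answers. With $M$ calls in random order, let $\rho_a(c)$ be the probability of returning answer $a$ when the answer counts are $c$. A label-blind selection among the observed answers is realized by a randomized network exactly when, for some probability vector $\lambda$,

$$
\rho_a(c)\ \ge \sum_{s=1}^{\lceil M/2\rceil}\lambda_s\left(\frac{c_a}{M}\,\mathbf 1\{s\le c_a\le M-s\}+\mathbf 1\{c_a>M-s\}\right)\qquad\text{for all }a,c.
$$

This gives the optimal accuracy on every population, at each budget and in the limit. With two answers, a single weighted vote is always optimal. With three or more, networks can overrule the most likely answer, and they reach the Bayes accuracy precisely when every answer of probability at least one half is a Bayes choice. Overruling the most likely answer reliably first becomes possible at depth three. Under symmetric errors among $K\ge3$ answers, depth $d$ lowers the required one-call accuracy from $1/K$ to order $K^{-d}$, and no further.

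## 1 Introduction

Self-consistency calls a model several times and returns the most frequent answer (Wang et al., 2023). This *flat* vote has two known defects. Its population accuracy can rise and then fall with the budget (Chen et al., 2024). In the limit, it also fails on every item whose most likely answer is wrong, which Bay and Yearick (2026) call the modal ceiling. Liu (2026) classified the accuracy curves of the flat vote for two answers, leaving weighted, adaptive, and multiple-choice aggregation outside the classification.

A designer controls much more than the budget. Calls can be weighted, shared among overlapping committees, or passed through rounds in which agents follow their neighbors. Are the two defects properties of voting, or only of its simplest architecture? We answer by determining exactly what every network of votes can achieve.

Table 1 shows the range of outcomes. Its first row is the rise-then-fall population of Liu (2026, Appendix B), whose flat curve peaks at about $0.789$. The other rows are single items with the same one-call accuracy and the same flat limit. Depending on how the errors are allocated, networks gain nothing, gain part of the way, or become perfectly accurate.

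| Population | One call | Flat limit | Supremum over networks |
|---|---|---|---|
| Two answers, success probability $\sim\frac3{10}\delta_{2/5}+\frac7{10}\delta_{9/10}$ | 0.75 | 0.70 | 0.82 |
| Correct 0.1; wrong 0.9 | 0.10 | 0 | 0.10 |
| Correct 0.1; wrong 0.6, 0.3 | 0.10 | 0 | 0.40 |
| Correct 0.1; wrong 0.45, 0.45 | 0.10 | 0 | 1 |

*Table 1: Exact accuracies. The last column ranges over all architectures and budgets and follows from Section 5.*

The classification starts by splitting the calls into two sets. In any network, one of the two sets can force the output by agreeing. Each answer is therefore guaranteed a minimum probability of being returned, depending only on its count. Every such guarantee is a mixture of those given by one-layer votes in which a single call has extra weight. We show that there is no other restriction: a network can allocate the remaining probability however the designer wishes.

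Sections 3 and 4 state this classification and solve the design problem at every budget. Section 5 gives the limiting optimum and shows that every interior peak of a flat curve can be beaten. Section 6 determines how much depth is needed to pass the modal ceiling. Proofs are in the appendices.

## 2 Related work

Chen et al. (2024) analyze the scaling of two specific compound systems. Liu (2026) shows that the binary flat curve is equivalent to a signed signature of the population. Han et al. (2026) characterize binary procedures that never fall below a single query under an average-competence assumption. We let the architecture vary and optimize it for an arbitrary population. For two answers, the optimum is an explicit functional of Liu's signature.

Choi et al. (2025) attribute most gains of multi-agent debate to voting and prove a martingale property in a belief-updating model. A recent preprint (arXiv:2612.47592) gives upper bounds on the gain of multi-agent systems that select from a common pool of samples. For systems whose operations are votes, we obtain the exact attainable set.

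Boland (1989) compares direct and hierarchical majorities at a fixed competence, and Kao and Couzin (2019) show that modular groups can do better when information is correlated. Kalai and Mossel (2015) and Mossel et al. (2014) prove that large monotone systems with enough symmetry among voters select the most likely answer. We require no symmetry among calls. We also do not require monotonicity, which networks of plurality gates can lack once there are three answers.

Two ingredients are classical. The first is the convex hull of the size profiles of intersecting families, due to Erdős, Frankl, and Katona (1985). Lemma B.1 is the case we need, reproved by the cycle method of Katona (1972). The second is the dual discriminator of universal algebra, which is a three-input plurality gate. Fried and Pixley (1979) proved that, together with constants, it generates every operation on a finite set of at least three symbols. The qualitative part of Theorem 3.2 can be deduced from their work and the interpolation theorem of Baker and Pixley (1975), and its binary case goes back to Post (1941). We give a direct construction that controls size and depth. Our contributions are the response classification for any number of answers, the population optima, and the depth laws.

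## 3 From Architectures to Decisive Sets

Let the answers be $[K]=\{1,\dots,K\}$, with $K\ge2$. An *item* is a pair $(p,Y)$ consisting of a probability vector on $[K]$ and a correct answer. Given the item, the calls $x_1,x_2,\dots$ are iid with law $p$. A *population* is an arbitrary law of $(p,Y)$. The calls that return $a$ are the *supporters* of $a$.

A *gate* has an ordered list of incoming wires with positive integer weights. It returns the answer of largest total weight, resolving ties in favor of the answer listed first. A *voting network* is a finite acyclic arrangement of gates with inputs $x_1,\dots,x_M$ and one output wire. Wires may be reused. The *depth* is the largest number of gates on a path to the output.

A *randomized network* is drawn independently of the item and the calls. This includes uniform tie-breaking: replace each weight by repeated wires and shuffle the list. It also includes finite debates in which agents adopt a weighted plurality of the answers they see, on any graph and schedule chosen independently of those answers.

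**Definition 3.1.** A *selection rule* is a map $f:[K]^M\to[K]$ that returns one of its inputs and commutes with permutations of the answer labels. A set $S\subseteq[M]$ is *decisive* for $f$ if, for every answer $a$, we have $f(x)=a$ whenever all calls in $S$ return $a$.

Every network computes a selection rule. The decisive sets determine which rules arise.

**Theorem 3.2 (Rules computed by networks).** *A selection rule $f$ is computed by a voting network if and only if, for every $S\subseteq[M]$, either $S$ or its complement is decisive. In that case depth $O(\log M)$ suffices.*

*Suppose also that the decisive sets are the majorities under positive integer weights with odd total, and that a Boolean circuit of size $L$ computes the bits $\mathbf 1\{f(x)=x_i\}$ from the bits $\mathbf 1\{x_i=x_j\}$. Then some network computing $f$ has $O(M^2(L+M^2))$ gates.*

The condition says nothing about inputs on which no answer has decisive support. For odd $M$, consider the rule that returns an absolute majority when one exists and otherwise returns the *least* frequent observed answer, with ties resolved by first appearance. A polynomial-size network of plurality votes computes it. The reason is that three distinct answers allow gates to simulate logical negation.

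The theorem also covers procedures that are not presented as networks. Call a rule *monotone* if changing a call to the current output never changes the output. A *lead-based stopping rule* has thresholds $b_1,\dots,b_{M-1}\ge1$. It returns the leader at the first time $t$ when its count exceeds all others by at least $b_t$, and otherwise takes the flat vote of all $M$ calls.

**Proposition 3.3.** *Every monotone selection rule and every lead-based stopping rule is computed by a voting network.*

## 4 Attainable Responses and Their Optimum

### 4.1 Guaranteed and Free Probability

Let $c=(c_1,\dots,c_K)$ be answer counts with sum $M$. The *response* $\rho_a(c)$ of a randomized network is its probability of returning $a$ when calls with these counts are presented in uniformly random order. If $C$ denotes the observed counts, the population accuracy is $\mathbb E\,\rho_Y(C)$.

A *selection kernel* assigns to each $c$ a probability vector supported on $\{a:c_a>0\}$, and commutes with relabeling. Every response is a selection kernel.

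For $1\le s\le\lceil M/2\rceil$, the *chair vote with quota $s$* gives weight $M-2s+2$ to the first call and weight one to the others. A set holds a majority of this weight exactly when it has more than $M-s$ members, or contains the first call and has at least $s$ members. A uniformly random set of size $k$ does so with probability

$$
\phi_s(k)=\begin{cases}0,&k<s,\\ k/M,&s\le k\le M-s,\\ 1,&k>M-s.\end{cases}
$$

Thus $\sigma_s(c)=1-\sum_a\phi_s(c_a)$ is the probability that no answer holds a majority of the weight.

**Theorem 4.1 (Classification of responses).** *For every $M\ge1$ and $K\ge2$, the following are equivalent for a selection kernel $\rho$.*

1. *It is the response of a randomized voting network.*
2. *There is a probability vector $\lambda$ on $\{1,\dots,\lceil M/2\rceil\}$ such that*
$$
\rho_a(c)\ge\sum_s\lambda_s\phi_s(c_a)\qquad\text{for all }a,c. \tag{1}
$$
3. *There are such a probability vector $\lambda$ and a selection kernel $\kappa$ with*
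$$
\rho_a(c)=\sum_s\lambda_s\{\phi_s(c_a)+\sigma_s(c)\kappa_a(c)\}. \tag{2}
$$

*The vector $\lambda$ is unique: for $1\le k<\lceil M/2\rceil$,*
$$
\lambda_1+\dots+\lambda_k=\frac Mk\,\rho_1(k,M-k,0,\dots,0).
$$

The attainable responses therefore form an explicit polytope. Behavior on two-answer inputs fixes the guaranteed part of the response, and the kernel $\kappa$ is unrestricted. At most $M$ distinct answers occur in an input, so the theorem also describes open-ended answers.

Permuting the labels of each item uniformly at random changes no accuracy. From now on, assume that this has been done. Write $\eta_a(C)=\mathbb P(Y=a\mid C)$, and let $A_M^*$ be the best accuracy of a network with $M$ calls.

**Corollary 4.2.** *For every population,*
$$
A_M^*=\max_s\ \mathbb E\Big[\sum_a\phi_s(C_a)\eta_a(C)+\sigma_s(C)\max_{a:C_a>0}\eta_a(C)\Big]. \tag{3}
$$
*For a maximizing $s$, an optimal deterministic network acts as follows. It keeps the first call's answer if that answer has at least $s$ supporters. Otherwise it returns an answer with more than $M-s$ supporters, if there is one. In all remaining cases it returns an observed answer maximizing $\eta_a(C)$.*

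Formula (3) uses only that the $M$ calls are exchangeable given $Y$. It therefore also holds for arbitrarily dependent calls that are shuffled before aggregation.

### 4.2 Why One Layer Suffices for Two Answers

When $K=2$, one answer always holds a majority of the weight, so $\sigma_s=0$.

**Corollary 4.3.** *With two answers, every network has the response of a chair vote with a random quota. On every population, a single chair vote attains $A_M^*$.*

*Given the correct counts $Z_1,\dots,Z_N$ from $M$ calls on each of $N$ iid labeled items, choose $s$ to maximize $\sum_i\phi_s(Z_i)$. The resulting chair vote has expected accuracy at least $A_M^*-2/\sqrt N$.*

Binary architecture search thus reduces to tuning one integer, at a label cost independent of the budget.

Even the smallest departure from equal weights can help. Let $V_n$ be the accuracy of the binary flat vote on $2n+1$ calls. The vote on $2n+3$ calls with weights $(3,1,\dots,1)$ has accuracy
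$$
V_n+\frac n{n+2}(V_n-V_{n+1}). \tag{4}
$$
If the flat curve attains its maximum at some $n\ge1$ and then drops, this vote beats every flat budget.

## 5 Endpoint Accuracy and Absolute Majorities

A network can ignore calls, so $A_M^*$ increases to a limit $A_\infty^*$. To describe it, put
$$
\theta_a(p)=\mathbb P(Y=a\mid p),\qquad \theta_*(p)=\max_{a:p_a>0}\theta_a(p),\qquad B=\mathbb E\,\theta_*(p).
$$
The *Bayes accuracy* $B$ is the best accuracy of a label-blind selector that knows $p$ and chooses among answers the predictor can produce. Being forced to return $a$ costs $\theta_*-\theta_a$. We collect these costs in the finite measure
$$
\mu(I)=\mathbb E\sum_a\mathbf 1\{p_a\in I\}\{\theta_*(p)-\theta_a(p)\},\qquad I\subseteq(0,1]\text{ Borel}.
$$
For $0\le t\le1/2$, the large-budget counterpart of $\phi_s$ is
$$
h_t(u)=u\,\mathbf 1\{t\le u\le1-t\}+\mathbf 1\{u>1-t\}.
$$

**Theorem 5.1 (Optimal endpoint).** *For every $K\ge2$ and every population,*
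$$
A_\infty^*=B-\inf_{0\le t\le1/2}\int h_t\,d\mu. \tag{5}
$$
*In particular, $A_\infty^*=B$ if and only if $\mu([1/2,1])=0$.*

For any number of answers, the loss from using only votes is determined by one measure on an interval. The loss vanishes exactly when answers of probability at least one half are almost surely Bayes choices.

**Example 5.2.** Consider a single item on which the correct answer has positive probability, different from that of every wrong answer. Let $w$ be the largest wrong-answer probability. Then
$$
A_\infty^*=\begin{cases}1,&w<1/2,\\ 1-w,&w\ge1/2.\end{cases}
$$
This gives the last three rows of Table 1. The flat vote fails as soon as a wrong answer is more likely than the correct one. The best networks are limited only when a wrong answer has at least half the probability.

The equality conditions behind (5) extend the improvement in (4) to every number of answers.

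**Corollary 5.3.** *If a flat plurality vote on $m\ge3$ calls attains $A_\infty^*$, then all networks have the same accuracy on that population. Consequently, whenever a nonconstant flat curve attains its maximum at some $m\ge3$, a finite network is strictly more accurate than every flat vote.*

For two answers, let $Q=p_Y$ have law $\Pi$. The signed voting signature of Liu (2026) is the measure $\omega_\Pi(I)=\mathbb E[(2Q-1)\mathbf 1\{Q(1-Q)\in I\}]$ on $[0,1/4]$.

**Corollary 5.4.** *With two answers,*
$$
A_\infty^*=V_0+\frac12\sup_{0\le z\le1/4}\int_{[0,z)}\left(\frac1{\sqrt{1-4r}}-1\right)\omega_\Pi(dr). \tag{6}
$$
*Moreover, $A_\infty^*-\sup_nV_n\le1/4$, and the constant $1/4$ cannot be reduced.*

Taking $z=1/4$ in (6) gives Liu's formula for the flat limit $V_\infty$. A network can stop this integral where it is largest, by amplifying the items far from chance and leaving the others at their one-call accuracy. The flat curve determines the signature, so it also determines the best accuracy available from any binary architecture.

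## 6 Depth and the Competence Threshold

Depth adds nothing with two answers. With more answers, it is needed to use the free probability in (2) against the most likely answer.

**Theorem 6.1.** *If some wrong answer is at least as likely as the correct one on an item, then every network of depth at most two has accuracy at most $1/2$ on that item. On the item with correct probability $0.34$ and wrong probabilities $0.35$ and $0.31$, networks of depth three have accuracy arbitrarily close to one.*

The example uses vote splitting. A first-layer gate sometimes moves weight from the rarest answer to the most common one. At the second layer, this transfer lets the remaining answer win. The third layer amplifies the resulting advantage.

To measure the effect of further layers, consider *symmetric errors*: the correct answer has probability $q$, and each wrong answer has probability $(1-q)/(K-1)$. The flat vote becomes reliable exactly when $q>1/K$ (Liu, 2026, Section 7.1). For $0<q<1/K$, let $D_K(q)$ be the least $d$ such that networks of depth at most $d$, with unrestricted budget, have accuracy arbitrarily close to one.

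**Theorem 6.2 (Depth law).** *A network of depth $d$ has accuracy at most $K^dq$ on any item whose correct answer has probability $q$. There is an absolute constant $c_0$ such that, for all $K\ge3$ and $0<q<1/K$,*
$$
\log_K\frac1q\ \le\ D_K(q)\ \le\ \log_K\frac1q+c_0\log K. \tag{7}
$$
*For $K=2$ and $q<1/2$, every network has accuracy at most $q$.*

For fixed $K\ge3$, the competence threshold at depth $d$ is therefore $K^{-d}$ up to a constant factor. No number of calls and no amount of width compensates for insufficient depth.

The same argument shows that the depth in Theorem 3.2 has optimal order. For odd $M\ge5$ and counts $((M-1)/2,(M-1)/2,1)$, Theorem 4.1 allows a network to return the singleton with certainty. At depth $d$, it can do so with probability at most $3^d/M$.

## 7 Discussion

The accuracy of a voting network is governed by a distribution over quotas and a rule for inputs on which no answer is forced. Two answers leave only the quota to choose. Three answers make the second choice unrestricted, at a depth cost logarithmic in the budget. Both the decline after a peak and the modal ceiling can therefore be removed by changing the architecture. The constraint that survives is that a network never lowers the probability of an answer that already has at least half of it.

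These are statements about what is attainable. Choosing the optimal rule requires information about the population, and a rule that favors rare answers is harmful where frequent answers are reliable. Once chosen, the rule in Corollary 4.2 can be evaluated directly, without building its network.

The classification does not cover verifier scores, or agents that generate new answers after reading one another. It also does not exploit the identities of different predictors. The exact optimum at a fixed depth remains open for three or more answers.

## Appendix A. Proofs for decisive sets

Supersets of decisive sets are decisive. Any two decisive sets intersect, since disjoint sets could support different answers. Under the condition of Theorem 3.2, the decisive sets therefore form a family that is closed under supersets and contains exactly one set from each complementary pair. Call such a family *maximal intersecting*.

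**Lemma A.1 (Matches).** *Let $\mathcal D$ be a maximal intersecting family on $[M]$, let $u,v$ be wires, and let $\beta$ be any Boolean function of the pairwise equalities among $u,v,x_1,\dots,x_M$. Call $u$ preferred if $\beta=1$, and $v$ preferred otherwise.*

*There is a network on these inputs, of depth bounded by an absolute constant, that always returns $u$ or $v$. It returns the preferred answer whenever the set of supporters of the other answer is not in $\mathcal D$.*

*Proof.* The gate with weights $(2,2,3)$ computes the dual discriminator
$$
\mathsf d(y,z,e)=\begin{cases}y,&y=z,\\ e,&y\ne z.\end{cases}
$$
Suppose first that $u\ne v$, and encode true by $u$ and false by $v$. To compute the AND of $m$ bits, give each bit weight $2$ and add $v$ with weight $2m-1$. Adding $u$ instead computes OR.

Fix $i$, put $w=x_i$, and suppose $w\notin\{u,v\}$. Then
$$
b\longmapsto \mathsf d\big(\mathsf d(\mathsf d(b,u,w),w,v),v,u\big)
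$$
computes NOT. Indeed, the three successive values are $u,v,v$ when $b=u$, and $w,w,u$ when $b=v$.

For arbitrary wires $y,z$, define the bits
$$
b'=\mathsf d(\mathsf d(y,z,u),u,v),\qquad b''=\mathsf d(\mathsf d(y,z,v),v,u).
$$
The bit $b'$ is true exactly when $y\ne z$ or $y=z=u$. The bit $b''$ is false exactly when $y\ne z$ or $y=z=v$. Hence $b'\wedge\neg b''$ is true exactly when $y\ne z$.

Writing $\beta$ in disjunctive normal form now gives a wire $o_i$ of bounded depth that carries the preferred answer whenever $u,v,x_i$ are distinct. Define the ballot of call $i$ by
$$
t_i=\mathsf d(x_i,u,\mathsf d(x_i,v,o_i)).
$$
If $x_i\in\{u,v\}$, then $t_i=x_i$, whatever $o_i$ carries. Otherwise $t_i$ is the preferred answer. In both cases $t_i$ is a valid bit.

Compute $g=\bigvee_{S\in\mathcal D}\bigwedge_{i\in S}t_i$. Since $\mathcal D$ is maximal intersecting, $g$ is the answer whose ballots form a set in $\mathcal D$. The nonpreferred answer receives exactly the ballots of its supporters, so $g$ has the required property. Finally, output $\mathsf d(u,v,g)$, which also handles the case $u=v$. ∎

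*Proof of Theorem 3.2.* For necessity, fix $S$. We show by induction that $S$ or $S^c$ is decisive for each wire. For the input $x_i$, take the side containing $i$.

At a gate, assign each incoming wire to a side that is decisive for it. One side receives more than half the weight, or receives exactly half together with the first wire. If all calls on that side return $a$, then all its assigned wires carry $a$, and the gate returns $a$. This completes the induction.

For sufficiency, let $\mathcal D$ be the family of decisive sets of $f$. Arrange $x_1,\dots,x_M$ in a knockout tournament with $\lceil\log_2M\rceil$ rounds. In a match between $u$ and $v$, apply Lemma A.1 with
$$
\beta=\bigvee_i\big(\{f(x)=x_i\}\wedge\{x_i=u\}\big).
$$
This is a function of pairwise equalities because $f$ commutes with relabeling.

The answer $f(x)$ is preferred whenever it plays. The supporters of a different answer cannot be decisive, since $f$ would then return that answer. Thus $f(x)$ wins every match it plays. It is one of the entrants, so it wins the tournament. The depth is $O(\log M)$.

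For the size bound, compute $\beta$ with the given circuit and compute $g$ with one weighted gate. Each ballot then uses $O(L+M^2)$ gates. There are $M$ ballots in each of $M-1$ matches. ∎

*Proof of Proposition 3.3.* The set $[M]$ is decisive for any selection rule. Let $S$ be nonempty and proper, and consider the input with one answer on $S$ and another on $S^c$. The winning side does not depend on the two labels; say it is $S$. Let $x$ be any input on which all calls in $S$ return $a$. By Theorem 3.2, it suffices to show that $f(x)=a$.

Suppose $f$ is monotone and $f(x)=b\ne a$. Changing every call in $S^c$ to $b$ leaves the output equal to $b$. This contradicts the choice of $S$.

For a stopping rule, let $\tau$ be the stopping time on the two-answer input, and put $\Delta_t=|S\cap[t]|-|S^c\cap[t]|$. On $x$, the lead of $a$ over any other answer at time $t$ is at least $\Delta_t$. For $t<\tau$ we have $-\Delta_t<b_t$, so no other answer triggers a stop. If $\tau<M$, then $\Delta_\tau\ge b_\tau$, and $a$ is returned by time $\tau$. If $\tau=M$, then either $\Delta_M>0$, or $\Delta_M=0$ and $1\in S$. In both cases $a$ wins the final vote if it has not already been returned. ∎

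## Appendix B. Proofs for responses and optimal accuracy

**Lemma B.1 (Erdős, Frankl, and Katona).** *Let $\mathcal D$ be maximal intersecting, and let $\phi(k)$ be the fraction of $k$-subsets of $[M]$ that belong to $\mathcal D$. Then $\phi=\sum_s\lambda_s\phi_s$ for a probability vector $\lambda$.*

*Proof.* Place $[M]$ on a cycle in uniformly random order. For $1\le k\le M/2$, let $m_k$ be the number of arcs of length $k$ in $\mathcal D$. Then $\mathbb E\,m_k=M\phi(k)$.

We first show that $m_k\le k$. Fix one arc in $\mathcal D$, if there is one. Every other arc in $\mathcal D$ meets it, and so begins or ends at one of its $k-1$ internal gaps. The two arcs beginning and ending at the same gap are disjoint. At most one of them belongs to $\mathcal D$, which proves the bound.

Now suppose $k+1\le M/2$ and $m_k>0$. Let $I$ be the set of starting points of the $m_k$ arcs. Every arc of length $k+1$ starting in $I\cup(I-1)$ belongs to $\mathcal D$. Since $I$ is a nonempty proper subset of the cycle, $m_{k+1}\ge m_k+1$. Hence
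$$
\frac{m_{k+1}}{k+1}\ge\frac{m_k+1}{k+1}\ge\frac{m_k}{k}.
$$
The outer inequality also holds when $m_k=0$.

Taking expectations shows that $\psi(k)=M\phi(k)/k$ is nondecreasing and at most one for $1\le k\le M/2$. For even $M$, it equals one at $M/2$. There is therefore a probability vector $\lambda$ on $\{1,\dots,\lceil M/2\rceil\}$ with $\sum_{s\le k}\lambda_s=\psi(k)$ throughout this range.

It follows that $\sum_s\lambda_s\phi_s(k)=\phi(k)$ for $k\le M/2$. Both sides are replaced by their complements to one under $k\mapsto M-k$, so the identity holds for all $k$. ∎

*Proof of Theorem 4.1.* Suppose statement 1 holds for a deterministic network. The supporters of $a$ form a uniformly random $c_a$-subset, and the network returns $a$ whenever this set is decisive. Theorem 3.2 and Lemma B.1 give (1). Averaging gives (1) for randomized networks.

Suppose (1) holds. The nonnegative differences between its two sides sum over $a$ to $\sum_s\lambda_s\sigma_s(c)$. When this sum is positive, normalize the differences to obtain $\kappa(c)$. Otherwise take $\kappa(c)$ uniform on the observed answers. This defines a selection kernel satisfying (2).

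Suppose (2) holds, and draw $s\sim\lambda$. Independently, for each partition of $[M]$ into at most $K$ blocks, mark one block with the probabilities prescribed by $\kappa$. These probabilities do not depend on how the blocks are labeled, because $\kappa$ commutes with relabeling.

On input $x$, return the answer holding a majority of the chair weights with quota $s$, if there is one. Otherwise return the answer of the marked block in the partition induced by $x$. Each realization is a selection rule. The total chair weight is odd, so one set in each complementary pair holds a majority and is decisive. By Theorem 3.2, each realization is computed by a network. The average response is (2).

For uniqueness, take $c=(k,M-k,0,\dots,0)$. The right sides of (1) sum to one, so equality holds. This gives the stated partial sums of $\lambda$. ∎

*Proof of Corollary 4.2.* Given $C$, the order of the calls is uniform and independent of $Y$. The accuracy is therefore $\mathbb E\sum_a\rho_a(C)\eta_a(C)$. Substitute (2). The result is linear in $\lambda$, and it is maximized over $\kappa$ by choosing an observed answer with largest $\eta_a(C)$.

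The law of the item is invariant under relabeling, so $\eta$ can be chosen to commute with relabeling. Taking the maximizer that appears first gives a deterministic selection rule. Theorem 3.2 realizes it by a network. ∎

*Proof of Corollary 4.3.* The first two assertions follow from (2) and (3) with $\sigma_s=0$. For the last, write
$$
\phi_s(Z)=\frac ZM+\gamma(Z)\,\mathbf 1\{\min(Z,M-Z)<s\},\qquad \gamma(Z)=\mathbf 1\{Z>M/2\}-\frac ZM,
$$
where $|\gamma|\le1/2$. Let $G_s$ and $\widehat G_s$ be the population and sample means of the second term. The expected loss from maximizing $\widehat G_s$ is at most $\mathbb E\max_s(\widehat G_s-G_s)$. By symmetrization with independent signs $\varepsilon_i$, this is at most
$$
\frac2N\,\mathbb E\max_s\Big|\sum_i\varepsilon_i\gamma(Z_i)\mathbf 1\{\min(Z_i,M-Z_i)<s\}\Big|.
$$
Condition on the data and sort by $\min(Z_i,M-Z_i)$. The sums become partial sums of independent centered variables. Doob's $L^2$ inequality bounds their expected maximum by $2\sqrt{N/4}=\sqrt N$. ∎

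*Derivation of (4).* Put $M=2n+3$. The majority of the first $2n+1$ calls never selects an answer with at most $n$ supporters. It selects an answer with $n+1$ supporters exactly when both omitted calls oppose it. This has probability
$$
\binom{n+2}{2}\Big/\binom{2n+3}{2}=\frac{n+2}{2(2n+3)}.
$$
Its response is therefore $\alpha\phi_{n+1}+(1-\alpha)\phi_{n+2}$, with $\alpha=(n+2)/(2n+2)$. These two quotas have chair weights three and one. If $A$ is the accuracy of the former, then $V_n=\alpha A+(1-\alpha)V_{n+1}$. Solving for $A$ gives (4). ∎

## Appendix C. Proofs for the endpoint

For a network with response $\rho$, let $R_a(p)=\mathbb E[\rho_a(C)\mid p]$ be its probability of returning $a$. With $\lambda$ as in Theorem 4.1, put
$$
h(u)=\sum_s\lambda_s\,\mathbb E\,\phi_s(\mathrm{Bin}(M,u)).
$$
Then $R_a(p)\ge h(p_a)$ and $h(u)+h(1-u)=1$.

**Lemma C.1.** *The polynomial $h(u)/u$ is the distribution function on $[0,1/2]$ of a probability measure $\nu$, and $h(u)=\int h_t(u)\,\nu(dt)$ for all $u\in[0,1]$.*

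*Proof.* For a single quota $s$, conditioning on the first call gives
$$
\frac{h(u)}u=\mathbb P\{\mathrm{Bin}(M-1,u)\ge s-1\}+\sum_{j=M-s+1}^{M-1}\binom{M-1}{j}u^{j-1}(1-u)^{M-j}.
$$
The first term is nondecreasing. In the sum, $j\ge(M+1)/2$, so $j-1\ge M-j$. Each summand is thus a positive multiple of a power of $u$ times a power of $u(1-u)$, and is nondecreasing on $[0,1/2]$.

Averaging over $s$ preserves these properties, and $h(u)/u$ equals one at $u=1/2$. This defines $\nu$. For $u\le1/2$,
$$
\int h_t(u)\,\nu(dt)=u\,\nu([0,u])=h(u).
$$
The identity $h_t(u)+h_t(1-u)=1$ gives the remaining values. ∎

*Proof of Theorem 5.1.* Write $\Lambda(t)=\int h_t\,d\mu$. The vector $R(p)$ is supported on $\{a:p_a>0\}$, so the accuracy of a network satisfies
$$
\mathbb E\sum_aR_a(p)\theta_a(p)
=B-\mathbb E\sum_{a:p_a>0}R_a(p)(\theta_*-\theta_a)
\le B-\int\Lambda\,d\nu
\le B-\inf_t\Lambda(t). \tag{8}
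$$
The first inequality uses $R_a(p)\ge h(p_a)$ and Lemma C.1.

For the converse, take $t\in(0,1/2)$ such that almost surely no $p_a$ equals $t$ or $1-t$. All but countably many $t$ qualify. Use $s=\lceil tM\rceil$ in (3), and let $M\to\infty$.

By the strong law, $\phi_s(C_a)\to h_t(p_a)$ almost surely, and the set of observed answers is eventually the support of $p$. Also $\eta_a(C)=\mathbb P(Y=a\mid x_1,\dots,x_M)$. The infinite sequence of calls determines $p$ and is independent of $Y$ given $p$. Martingale convergence therefore gives $\eta_a(C)\to\theta_a(p)$. Dominated convergence yields $A_\infty^*\ge B-\Lambda(t)$.

For each $u$, the map $t\mapsto h_t(u)$ is left-continuous on $(0,1/2]$ and right-continuous at zero. The same is then true of $\Lambda$. Its infimum over the qualifying $t$ equals its infimum over $[0,1/2]$, which proves (5).

Finally, $h_t\ge1/2$ on $[1/2,1]$ for every $t$, while $h_{1/2}=0$ on $(0,1/2)$. Thus $\inf\Lambda=0$ exactly when $\mu([1/2,1])=0$. ∎

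*Proof of Example 5.2.* After random relabeling, $p$ still identifies $Y$. Hence $B=1$, and $\mu$ is the sum of unit atoms at the positive wrong-answer probabilities. If $w<1/2$, then $\Lambda(1/2)=0$.

If $w\ge1/2$, then $\Lambda(t)\ge h_t(w)\ge w$ for all $t$. Equality holds at $t=1-w$, because every other wrong answer has probability strictly below $1-w$. ∎

*Proof of Corollary 5.3.* Suppose both inequalities in (8) are equalities for the flat vote on $m\ge3$ calls. Consider the counts $(\lfloor m/2\rfloor,\lceil m/2\rceil-1,1)$. For odd $m$, the first answer has guarantee zero in (1) and positive response. For even $m$, it has guarantee $1/2$ and response one.

Thus $R_a(p)>h(p_a)$ whenever $p_a>0$ and $p$ has at least three positive coordinates. The first equality in (8) forces $\theta_a=\theta_*$ for every possible answer on almost all such items. On the remaining items, every network satisfies $R_a(p)=h(p_a)$ with its own $h$, because the guarantees sum to one. Every network consequently has accuracy exactly $B-\int\Lambda\,d\nu$, with its own $\nu$.

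For the flat vote, no single call is decisive, so $h(u)/u$ vanishes at zero. It is therefore a nonconstant nondecreasing polynomial on $[0,1/2]$, and $\nu$ has a density that is positive almost everywhere. The second equality in (8) gives $\Lambda=\inf\Lambda$ almost everywhere. The one-sided continuity of $\Lambda$ makes it constant, so all networks have the same accuracy.

If a nonconstant flat curve has its maximum at $m\ge3$, that maximum is thus strictly below $A_\infty^*$. It is then below $A_M^*$ for some finite $M$. ∎

*Proof of Corollary 5.4.* For $K=2$ we have $h_t(p_1)+h_t(p_2)=1$, so $B-\Lambda(t)=\mathbb E\,h_t(Q)$. Put $r=q(1-q)$. If $r\ge t(1-t)$, then $h_t(q)=q$. Otherwise, using $|2q-1|=\sqrt{1-4r}$,
$$
h_t(q)-q=\frac{2q-1}{2}\left(\frac1{\sqrt{1-4r}}-1\right).
$$
Integrating and setting $z=t(1-t)$ proves (6).

The value $h_t(q)$ lies between $q$ and $h_{1/2}(q)$, which differ by at most $1/2$. Hence $A_\infty^*\le(V_0+V_\infty)/2+1/4$.

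For sharpness, put equal mass on $1/2-\varepsilon$ and $1/2+\varepsilon+\varepsilon^2$, with $\varepsilon>0$ small. The itemwise accuracy $P_n$ of the flat vote has derivative proportional to $\{q(1-q)\}^n$, so it is concave on $[1/2,1]$. Therefore
$$
V_n=\frac12+\frac12\Big\{P_n\big(\tfrac12+\varepsilon+\varepsilon^2\big)-P_n\big(\tfrac12+\varepsilon\big)\Big\}\le\frac12+\frac\varepsilon4
$$
for every $n$. Taking $t=1/2-\varepsilon$ gives $A_\infty^*\ge3/4-\varepsilon/2$. Let $\varepsilon\downarrow0$. ∎

## Appendix D. Proofs for depth

*Proof of Theorem 6.1.* Let $a$ be correct and let $b\ne a$ satisfy $p_b\ge p_a$. We may assume that $p_a>0$ and that the output wire is a gate.

Let $I_a$ and $I_b$ be the sets of wires into the output gate that carry $a$ and $b$. Compare sets of wires first by total weight and then by earliest position. Let $E$ be the event that $I_a$ strictly beats $I_b$. The network can return $a$ only on $E$.

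Condition on which calls lie in $\{a,b\}$ and on the values of all other calls. The unspecified calls are independent, and each equals $a$ with probability $p_a/(p_a+p_b)\le1/2$.

Changing one of them from $b$ to $a$ cannot make a first-layer gate stop returning $a$ or start returning $b$. At depth at most two, $I_a$ can therefore only grow and $I_b$ can only shrink. So $E$ is an increasing event, and its conditional probability is at most its probability under fair choices between $a$ and $b$. Exchanging $a$ and $b$ maps $E$ to a disjoint event, so the latter probability is at most $1/2$.

For the construction, call the answers $H,Y,L$, with probabilities $0.35,0.34,0.31$. Take calls $x_1,x_2,x_3$ and $n$ further calls. A first-layer gate $G$ gives weight one to each further call, weight $n+1$ to $x_3$, and weight $n+1+\lceil0.035n\rceil$ to $x_2$. It always returns $x_2$ or $x_3$.

The only difference between answer probabilities that exceeds $0.035$ is $p_H-p_L$. With probability tending to one as $n\to\infty$, the gate $G$ therefore returns $x_3$ if $(x_2,x_3)=(L,H)$, and returns $x_2$ otherwise.

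A second-layer gate gives weights $(10,9,7,2)$ to $(x_1,x_2,x_3,G)$. If two of $x_1,x_2,x_3$ agree, their answer has weight at least $16$ out of $28$ and wins. If all three differ, the gate returns $x_2$ when $G=x_2$, and returns $x_1$ when $G=x_3$.

Each of the six orderings of three distinct answers has probability $\pi=p_Hp_Yp_L=0.03689$. In the limit, $Y$ wins in three of them, $H$ in two, and $L$ in one. An answer of probability $u$ that wins in $k$ orderings is returned with probability $3u^2-2u^3+k\pi$. The limiting output probabilities are
$$
Y:\ 0.378862,\qquad H:\ 0.355530,\qquad L:\ 0.265608.
$$
For large fixed $n$, the correct answer is thus the unique most likely output. A flat vote over independent copies of this network has depth three, and its accuracy tends to one with the number of copies. ∎

*Proof of Theorem 6.2.* A gate returns $Y$ only if the wires carrying $Y$ hold at least a fraction $1/K$ of its weight. If each incoming wire carries $Y$ with probability at most $\alpha$, Markov's inequality bounds the gate's success probability by $K\alpha$. No independence is needed.

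Induction gives the bound $K^dq$ and the left side of (7). The same induction on a shuffled input with three answers gives the bound $3^d/M$ stated after the theorem. For $K=2$ and $q<1/2$, the accuracy is $h(q)$, which is at most $q$ by Lemma C.1.

For the right side of (7), fix $K\ge3$ and $0<q<1/K$, and let $M$ be large and odd. Rank the observed answers by decreasing count, resolving ties by first appearance. Ranks depend only on equalities among calls.

Let $E_1$ be the event that all $K$ answers occur, none has an absolute majority, and $Y$ has rank $K$. Each wrong answer has probability strictly between $1/K$ and $1/2$, so $\mathbb P(E_1)\to1$ as $M\to\infty$. On $E_1$, a match from Lemma A.1 with $\mathcal D=\{S:|S|>M/2\}$ always returns the preferred answer.

*Finding the wrong answers.* Put $m=\lceil K\log(10K)\rceil$. Let $E_2$ be the event that every wrong answer occurs among the first $m$ calls. Then $\mathbb P(E_2^c)\le Ke^{-m/K}\le1/10$.

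For each $j\le K-1$, run a knockout tournament among these $m$ calls, preferring the answer of rank $j$. All $M$ calls cast ballots in every match. On $E_1\cap E_2$, the outputs $z_1,\dots,z_{K-1}$ are the distinct wrong answers. The depth is $O(\log K)$. We work on $E_1\cap E_2$ in the next step.

*Searching for the correct answer.* We construct wires $u_{S,j}$ that carry $Y$ if some call in $S$ returns $Y$, and carry $z_j$ otherwise. For $S=\{i\}$, use one match between $x_i$ and $z_j$, preferring $x_i$ exactly when it has rank $K$.

Suppose these wires exist for all sets of size $n_\ell$, where $n_0=1$. Let $T$ have size $n_{\ell+1}=Kn_\ell-1$, and arrange it on a cycle. Form one gate with unit weights from the wires $u_{S,j'}$, where $S$ ranges over the $Kn_\ell-1$ arcs of length $n_\ell$ and $j'$ ranges over $1,\dots,K-1$. List a wire with $j'=j$ first.

If no call in $T$ returns $Y$, all wrong answers tie and the gate returns $z_j$. Otherwise at least $n_\ell$ arcs contain a correct call. Then $Y$ receives at least $(K-1)n_\ell$ votes, while each wrong answer receives at most $(K-1)n_\ell-1$. The gate therefore computes $u_{T,j}$ in one additional layer. Solving the recursion gives
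$$
n_\ell=\frac{(K-2)K^\ell+1}{K-1}\ge\frac{K^\ell}{2}.
$$

*Amplification.* Take $\ell=\lceil\log_K(4/q)\rceil$. A fixed set $T$ of $n_\ell$ calls misses $Y$ with probability at most $e^{-qn_\ell}\le e^{-2}$. For sufficiently large $M$, the wire $u_{T,1}$ is correct with probability at least
$$
1-\frac1{10}-e^{-2}-\mathbb P(E_1^c)>\frac12.
$$
One flat vote over independent copies raises the accuracy arbitrarily close to one. The total depth is $\log_K(1/q)+O(\log K)$, which proves (7). ∎
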